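# Linear Quadratic Guidance Law for a Pursuer-Turret Assembly That Keeps the Target in View

Claude

*Autonomous unpublished manuscript*

## I. Introduction

An interceptor with a gimballed seeker, or an aircraft that closes on another vehicle using a turret-mounted camera, steers by the measurements of a rotating sensor. That sensor has to hold the target during the whole approach. It can be aimed by slewing it or by turning the vehicle, and both cost control effort.

Much of optimal guidance rests on linearizing the engagement about a collision triangle. In that setting, proportional navigation with gain 3 minimizes the pursuer's effort [1], and augmented proportional navigation (APN) does so against a known constant maneuver [2]. The same framework accommodates a terminal angle [3], a miss tolerance [4], and a terminal angle under hard acceleration bounds [5]. Jha et al. [6] added a torque-driven turret and minimized a weighted sum of the efforts of the pursuer and the turret. They impose the field-of-view (FOV) condition at the final time only, and their derivation replaces the final line of sight (LOS) by the initial one.

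FOV limits that hold throughout the flight are treated in works such as [7, 8], and numerically, together with look-angle rate limits, in [9]. These works restrict the direction of the target relative to the vehicle and do not charge for the torque of a turret. Closer to our cost are penalties on the variability of the command [10] or of the body attitude relative to the LOS [11]. The latter leads to proportional navigation with gain 2. A vehicle that points a fixed forward sensor exactly at the target flies pure pursuit. It is classical that its terminal acceleration in a tail chase is unbounded when the target moves at less than half its speed [12].

In this work, we ask how the assembly of [6] should fly if the target must stay in the turret's FOV until interception. We use planar linearized kinematics with a rotating LOS, ideal actuators without hard bounds, and a known constant target maneuver. The target starts at the center of the FOV. The answer is governed by the ratio $\nu<1$ of the target's and the pursuer's velocity components along the LOS.

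For exact pointing, we obtain the optimal feedback law for every $\nu$ in terms of a Bessel function and two quadratures. For generic initial states, its navigation gain tends to 2 at interception, except when $1/3<\nu<1/2$. Its acceleration is generically unbounded precisely when $1/3<\nu\le 1/2$.

For a FOV of half-angle $\delta\to0$, we prove that the peak optimal acceleration from a generic initial state is $\delta^{-\kappa(\nu)+o(1)}$, where

$$
\kappa(\nu)=\begin{cases}\min\left\{\dfrac{\nu}{1-2\nu},\ \dfrac{1-2\nu}{\nu}\right\}, & 0<\nu<\tfrac12,\\[2mm] 0, & \text{otherwise.}\end{cases}\tag{1}
$$

The order $\delta^{-\kappa}$ is exact up to constant factors when $\nu\notin\{0,1/3,1/2\}$. A narrow FOV therefore produces a large acceleration spike against slowly receding targets, and the exponent is largest at one third of the pursuer's speed.

Section II describes the engagement. Section III formulates the problem and derives the exact-pointing law. Section IV treats a narrow FOV.

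## II. Engagement Geometry

### A. Non-linear Engagement Geometry

We use the ideal-dynamics model of [6]. The pursuer $P$ and the target $T$ have constant speeds $v_i$, headings $\theta_i$, and lateral accelerations $a_i$, for $i\in\{P,T\}$. Let $r$ be the range, $\gamma$ the LOS angle, and $\psi$ the direction of the turret's axis. The turret slews relative to the vehicle at a rate $\omega$ under an inertia-normalized torque $\tau$. Thus

$$
\begin{aligned}
\dot r&=v_T\cos(\theta_T-\gamma)-v_P\cos(\theta_P-\gamma),\\
r\dot\gamma&=v_T\sin(\theta_T-\gamma)-v_P\sin(\theta_P-\gamma),\\
\dot\theta_i&=a_i/v_i,\qquad \dot\psi=a_P/v_P+\omega,\qquad \dot\omega=\tau .
\end{aligned}\tag{2}
$$

The acceleration $a_T$ is constant and known. The target is within sensing range, and $\psi(t_0)=\gamma(t_0)$. We require

$$
|\gamma(t)-\psi(t)|\le\delta\qquad\text{for all } t\in[t_0,t_f).\tag{3}
$$

The cost is that of [6], with a weight $\alpha\in(0,1)$ and scales $\bar u_1,\bar u_2>0$:

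$$
J=\frac12\int_{t_0}^{t_f}\left[\alpha\left(\frac{a_P}{\bar u_1}\right)^2+(1-\alpha)\left(\frac{\tau}{\bar u_2}\right)^2\right]dt.\tag{4}
$$

### B. Linearized Engagement Geometry

Let the reference collision triangle have LOS angle $\gamma_0$ and headings $\theta_{i0}$, and put $c_i=\cos(\theta_{i0}-\gamma_0)$. We assume $c_P>0$ and a positive closing speed $v_c=c_Pv_P-c_Tv_T$. Define

$$
\nu=\frac{c_Tv_T}{c_Pv_P}<1,\qquad K=\frac{c_Pv_P}{v_c}=\frac1{1-\nu}>0 .
$$

The target recedes when $\nu>0$. The values $\nu=0,\,1/3,\,1/2$ correspond to $K=1,\,3/2,\,2$.

Let $d$ be the separation normal to the reference LOS, $t_f=t_0+r(t_0)/v_c$, and $t_{go}=t_f-t$. The turret equations are already linear, and the remaining kinematics become

$$
\ddot d=c_Ta_T-c_Pa_P,\qquad \gamma=\gamma_0+\frac{d}{v_ct_{go}}.\tag{5}
$$

All the theorems below concern this model. A finite cost makes $\psi$ bounded. Hence Eqs. (3) and (5) force $d(t_f)=0$, and no separate interception constraint is needed.

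## III. Optimal Control Problem

The weights define a time scale $\ell$, by which we normalize the time-to-go:

$$
\ell=\sqrt{\frac{1-\alpha}{\alpha}}\,\frac{\bar u_1}{v_P\bar u_2},\qquad s=\frac{t_{go}}{\ell}\in[0,S],\qquad S=\frac{t_f-t_0}{\ell}.
$$

The engagement runs from $s=S$ to $s=0$. A prime denotes $d/ds$, and $\|\cdot\|$ is the $L^2(0,S)$ norm. Introduce

$$
\begin{gathered}
u=c_Pa_P,\qquad q=-\ell c_Pv_P\tau,\qquad \eta=\frac{c_Pv_P}{\ell}(\gamma-\psi),\\
x=v_c\dot\gamma+\frac{c_Ta_T}{2},\qquad y=c_Pv_P\left(\omega+\frac{c_Ta_T}{2v_c}\right).
\end{gathered}
$$

The zero-effort miss $d+\dot d\,t_{go}+c_Ta_Tt_{go}^2/2$ equals $t_{go}^2x$. It has time derivative $-t_{go}u$ and vanishes at $t_f$. For an initial state $(x_0,y_0)$ we therefore have

$$
x(s)=\frac1{s^2}\int_0^s\sigma u\,d\sigma,\qquad y(s)=y_0-\int_s^Sq\,d\sigma,\qquad \eta'=u-Kx+y,\quad \eta(S)=0.\tag{6}
$$

Also, $J=\alpha\ell\,(\|u\|^2+\|q\|^2)/(2c_P^2\bar u_1^2)$. We absorb the fixed factor $c_Pv_P/\ell$ into $\delta$. The problem becomes

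$$
\text{minimize }\ \|u\|^2+\|q\|^2\quad\text{subject to}\quad x(S)=x_0,\quad |\eta|\le\delta\ \text{ on }[0,S].\tag{7}
$$

Hardy's inequality gives $\|x\|\le2\|u\|$. Thus $\eta'\in L^2$ and $\eta\in C[0,S]$ are continuous affine functions of $(u,q)$.

### A. Optimal Guidance Law Derivation

Consider exact pointing, $\delta=0$, so that $u=Kx-y$. APN is the law $u=3x$, and we denote the deviation from it by $\xi=u-3x$. With $m=K-3$,

$$
\xi=mx-y,\qquad sx'=x+\xi,\qquad sx''=\xi',\qquad q=mx'-\xi'.\tag{8}
$$

The initial value is $\xi_0=mx_0-y_0$. These equations are singular at $s=0$, and the appropriate behavior there depends on $K$. Set

$$
n=\begin{cases}K-2,&K>3/2,\\ 3-K,&K\le3/2.\end{cases}
$$

In both cases $n>-1/2$ and $n(n-1)=m(m+1)$. Let $f_0=1$ and $f_j=f_{j-1}/[2j(2n+2j-1)]$, and define

$$
\begin{aligned}
F(s)&=\sum_{j\ge0}f_js^{n+2j}=2^{n-1/2}\,\Gamma(n+\tfrac12)\sqrt s\,I_{n-1/2}(s),\\
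\Phi(s)&=s^{n-1}+(n-1)\sum_{j\ge1}\frac{f_j\,s^{n+2j-1}}{n+2j-1},
\end{aligned}
$$

where $I$ is the modified Bessel function. Then $F>0$, $F''=(1+n(n-1)/s^2)F$, and $\Phi'=(n-1)F/s^2$. The gains of the law are built from

$$
\rho=\frac{F'}{F},\qquad b=\frac{\Phi}{F},\qquad D=\frac1s+\int_0^s\left(\frac1{\sigma^2}-b^2\right)d\sigma.\tag{9}
$$

They satisfy

$$
\rho'+\rho^2=1+\frac{n(n-1)}{s^2},\qquad b'+\rho b=\frac{n-1}{s^2},\qquad D'=-b^2.\tag{10}
$$

Below, *even* and *odd* refer to functions that are analytic on $[0,S]$ and whose Taylor series at $0$ has that parity. By the series above, $\rho-n/s$, $b-1/s$, and $D-1/s$ are odd.

Wherever $D\neq0$, define

$$
L=b\xi-\frac{(n-1)x}{s},\qquad V=3sx^2+\rho\xi^2-\frac{m(x+\xi)^2}{s}+\frac{n(n-1)x^2}{s}-\frac{L^2}{D}.\tag{11}
$$

Put $\zeta=\xi'-\rho\xi$. Along any solution of Eq. (8), Eq. (10) gives $L'=b\zeta$ and

$$
\begin{aligned}
(3sx^2)'&=u^2-\xi^2, & (\rho\xi^2)'&=\xi^2+n(n-1)\xi^2/s^2+\xi'^2-\zeta^2,\\
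\big((x+\xi)^2/s\big)'&=x'^2+2x'\xi', & (x^2/s)'&=x'^2-\xi^2/s^2 .
\end{aligned}
$$

Combining these and using $n(n-1)-m=m^2$, we obtain

$$
u^2+q^2=V'+\left(\zeta+\frac{bL}{D}\right)^2.\tag{12}
$$

Inserting the leading terms of $\rho$, $b$, and $D$ into Eq. (11) shows that, as $s\to0$,

$$
V=O(s)(x^2+\xi^2)+\begin{cases}0,&K>3/2,\\ (5-2K)(x+\xi)^2/s,&K\le3/2.\end{cases}\tag{13}
$$

**Theorem 1.** *For every $K>0$, $D$ is positive on $(0,\infty)$. For every $S>0$ and every initial state, problem (7) with $\delta=0$ has a unique solution. It is given by the feedback law*

$$
u=Kx-y,\qquad q=\frac{m(x+\xi)}{s}-\rho\xi+\frac{bL}{D},\tag{14}
$$

*and its cost is $V(S,x_0,\xi_0)$.*

*Proof.* Let $S_1\in(0,\infty]$ be the first zero of $D$, and suppose for now that $S<S_1$.

*Lower bound.* On a feasible trajectory $x,\xi\in L^2$, so $s(x^2+\xi^2)\to0$ along some sequence $s\to0$. If $K\le3/2$, we also need $(x+\xi)^2/s=sx'^2\to0$. Solving $sx''-mx'=-q$ and applying the Cauchy–Schwarz inequality gives

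$$
x'=C_1s^m-s^m\int_0^s\sigma^{-m-1}q\,d\sigma=C_1s^m+o(s^{-1/2}).
$$

If $C_1\ne0$, then $x$ grows like $s^{K-2}$, which is not in $L^2$. Hence $C_1=0$, as needed.

For every $K$, therefore, $V\to0$ along a sequence. Integrating Eq. (12) shows that the cost is at least $V(S,x_0,\xi_0)$. Equality holds exactly when $\zeta=-bL/D$, which is Eq. (14).

*Feasibility of the law.* Under Eq. (14), $L'=D'L/D$, so $\chi=-L/D$ is constant. Consequently

$$
\xi'=\rho\xi+\chi b,\qquad s^2\xi''-\big(s^2+n(n-1)\big)\xi=(n-1)\chi.\tag{15}
$$

The first equation reads $(\xi/F)'=\chi b/F$, and $b/F$ is $s^{-n-1}$ times an even function equal to 1 at $0$. Termwise integration gives

$$
\xi=(A+\tilde A\ln s)F+e,\qquad e\text{ even}.\tag{16}
$$

Here $\tilde A=0$ unless $n\in\{0,2,4,\dots\}$. If $n=0$ then $\tilde A=\chi$, and if $n\ne0$ then $e(0)=-\chi/n$. Since $(x/s)'=\xi/s^2$,

$$
(x,\xi)=\begin{cases}(1,-1)\,\chi/n+o(1),&n>0,\\ (-1,1)\,\chi\ln s+O(1),&n=0,\\ \big(1/(n-1),\,1\big)As^n+O(1),&n<0.\end{cases}\tag{17}
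$$

For $K\le3/2$ we have $n\ge3/2$, so $n\xi+\chi=O(s^{3/2})$. The relation $L=-\chi D$ and Eq. (16) then give

$$
x'=\frac{n\xi+\chi}{(n-1)s}+O(s)\to0,\qquad \xi'\to0.\tag{18}
$$

In every case $u\in L^2$, $s^2x\to0$, and $V\to0$. Thus the first relation in Eq. (6) holds. Equation (12) shows that $q\in L^2$ and that the lower bound is attained.

*Positivity of $D$.* We have shown that $V(S,\cdot,\cdot)\ge0$ for $S<S_1$. The linear form $L$ never vanishes identically, because $b=1/F$ when $n=1$. If $S_1$ were finite, $V$ would tend to $-\infty$ at some fixed state as $S\uparrow S_1$. Hence $S_1=\infty$. ∎

The constants $\chi$ and, for $1<K<2$, $A$ are linear in the initial state. For $1<K<2$, we call the initial state *regular* if $A\ne0$.

**Corollary 2.** *Along the exact-pointing optimum, the following hold as $s\to0$.*

1. *If $\nu\le1/3$ or $\nu>1/2$, then $u\to2\chi/n$. If also $\chi\neq0$, the navigation gain $u/x$ tends to $2$.*
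2. *If $\nu=1/2$ and $\chi\ne0$, then $u\sim-2\chi\ln s$ and $u/x\to2$.*
3. *If $1/3<\nu<1/2$ and the initial state is regular, then $u\sim AKs^{K-2}/(K-3)$ and $u/x\to K$.*

*The states with $\chi=0$ form a line through the origin. For $0<\nu<1/2$, so do the states that are not regular, and every state with $\xi_0=0$, $x_0\ne0$ is regular.*

*Proof.* The limits follow from Eq. (17), and $\chi=-L/D$ is a nonzero linear form. Now let $1<K<2$, $\xi_0=0$, and $x_0\ne0$. Then $n\in(-1/2,0)\cup[3/2,2)$ and $\chi\ne0$. By Eq. (15), the Taylor coefficients of $e$ satisfy

$$
e_0=-\chi/n,\qquad (j+2-n)(j+1+n)\,e_{j+2}=e_j\quad(j=0,2,4,\dots).
$$

The series is entire and its terms have one sign. Hence $A=-e(S)/F(S)\ne0$, and $A$ is also a nonzero linear form. ∎

### B. Implementation of the Guidance Law

In the original variables, Eq. (14) reads

$$
a_P=v_P(\dot\gamma-\omega),\qquad
\tau=\frac{1}{\ell c_Pv_P}\left[\left(\rho-\frac ms-\frac{b^2}{D}\right)\xi+\left(\frac{(n-1)b}{D}-m\right)\frac xs\right].\tag{19}
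$$

Here $x=v_c\dot\gamma+c_Ta_T/2$, $\xi=c_Pa_P-3x$, and $s=t_{go}/\ell$ with $t_{go}\approx r/v_c$. The two gains depend only on $K$ and $s$, so they can be tabulated in advance. The first relation keeps $\psi=\gamma$ in the non-linear model (2) as well. Thus the vehicle removes the pointing error, while the turret's torque shapes the trajectory.

### C. Particular Cases

**Remark 1.** Suppose $\xi_0=0$ and $x_0\neq0$. Flying APN with the turret following the LOS costs $3Sx_0^2+m^2x_0^2/S$. By Eq. (11), joint planning saves exactly $(n-1)^2x_0^2/(S^2D(S))$. APN is therefore optimal only when $\nu=2/3$. In that case $F=\sinh s$, $D=\coth s$, and the law from any state is $q=-\xi\tanh s$.

**Remark 2.** Let $\alpha\to0$ at fixed flight time, so that only the turret's effort is charged. Then $S\to0$, and Eq. (13) gives

$$
\min J\to\frac{(5-2K)(x_0+\xi_0)^2}{2c_P^2v_P^2\bar u_2^2\,(t_f-t_0)}\quad\text{if }\nu\le\tfrac13,\qquad \min J\to0\quad\text{if }\nu>\tfrac13 .
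$$

This jump explains the threshold $1/3$. With zero torque, the acceleration contains the pure-pursuit term $s^{K-2}$. That term has finite effort exactly when $\nu>1/3$, whereas it is bounded only when $\nu\ge1/2$.

## IV. Narrow Field of View

Let $\delta>0$. A star now marks the exact-pointing optimum. The feasible set of problem (7) is closed, convex, and contains $(u^*,q^*)$, so the problem has a unique solution $(u,q)$. We study its peak acceleration

$$
\Pi(\delta)=\operatorname*{ess\,sup}_{0<s<S}|u(s)|.
$$

All data other than $\delta$ are fixed, and $C$ denotes positive constants independent of $\delta$.

### A. Necessary Conditions for Optimality

Call $g\in L^2$ a *multiplier* of $(u,q)$ if

$$
\int_0^S(u\,\Delta u+q\,\Delta q)\,ds=-\int_0^Sg\,\Delta\eta'\,ds\tag{20}
$$

for all variations in $L^2\times L^2$ with $\Delta x(S)=0$. By Eq. (6) and Fubini's theorem, this is equivalent to

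$$
q(s)=\int_0^sg\,d\sigma,\qquad p:=u+g=s\left(\lambda+K\int_s^S\frac{g}{\sigma^2}\,d\sigma\right)\tag{21}
$$

for some constant $\lambda$. The second relation is equivalent to

$$
(s^{K-1}p)'=Ks^{K-2}u.\tag{22}
$$

We use the convex multiplier theorem [13, Sec. 8.3]. It states that if some feasible point satisfies the inequality constraints strictly, then a minimizer also minimizes a Lagrangian, with nonnegative multipliers that satisfy complementary slackness. Here the constraints $\pm\eta\le\delta$ take values in $C[0,S]$, and $\eta^*\equiv0$ satisfies them strictly.

There are therefore finite nonnegative measures $\mu_\pm$, supported on $\{\eta=\pm\delta\}$, such that $(u,q)$ minimizes $\frac12(\|u\|^2+\|q\|^2)+\int\eta\,d\mu$ subject to $x(S)=x_0$, where $\mu=\mu_+-\mu_-$. Since $\Delta\eta(S)=0$,

$$
g(s)=-\mu([0,s])\tag{23}
$$

is a multiplier. By Eq. (21), $g$, $p$, and $u$ are bounded for each $\delta>0$.

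To describe the multiplier for exact pointing, define

$$
k=\max\{0,\min(K-1,\,2-K)\}\qquad(K\ne1,2).
$$

Then $k/(1-k)=\kappa(\nu)$. For $K\in\{1,2\}$, let $k$ be an arbitrary number in $(0,1/2)$. Note that $k<1/2$ unless $K=3/2$.

**Lemma 3.** *Let $g^*=(q^*)'$ and $p^*=u^*+g^*$. Then $(u^*,p^*)$ satisfies Eq. (22), and*

$$
|u^*(s)|+|g^*(s)|+\int_s^S|(g^*)'|\,d\sigma\le Cs^{-k}.\tag{24}
$$

*If $K\neq3/2$, then $g^*$ is a multiplier of $(u^*,q^*)$. If $1<K<2$ and the initial state is regular, then $p^*\sim A_0s^{-k}$ as $s\to0$, with $A_0\ne0$.*

*Proof.* We omit the stars and write $\vartheta=s\,d/ds$. By Eq. (8), $g=m\xi'/s-\xi''$, so $s^2g=-\vartheta(\vartheta-m-1)\xi$. Equation (15) reads $(\vartheta+m)(\vartheta-m-1)\xi=s^2\xi+(n-1)\chi$. Hence

$$
(\vartheta+K-1)g=s^{-2}(\vartheta+m)(s^2g)=-(\vartheta+2)\xi=(1-\vartheta)u,
$$

which is Eq. (22).

If $K>3/2$, substituting $L=-\chi D$ in Eq. (14) gives

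$$
q=\left(b-\rho+\frac{n-1}{s}\right)\xi+\chi(D-b).
$$

Both coefficients are odd, so $q\to0$. If $K\le3/2$, then $q\to0$ by Eq. (18).

Now insert Eq. (16) into this formula for $q$ when $K>3/2$, and into $g=-n\xi'/s-\xi''$ when $K\le3/2$. We obtain

$$
g=g_1+s^{\beta}(g_2+\tilde Ag_3\ln s),\qquad \beta=\begin{cases}K-2,&K>3/2,\\1-K,&K\le3/2,\end{cases}
$$

with $g_1,g_2,g_3$ even. The logarithm can occur only for $K\in\{1,2,4,6,\dots\}$. Together with Eq. (17), this proves Eq. (24). For $K\ne3/2$ it follows that $g\in L^2$ and that Eq. (21) holds.

For $1<K\le3/2$, $u$ is bounded and $A_0=g_2(0)=-n(2n-1)A\neq0$. For $3/2<K<2$, we have $s^{K-1}p\to0$. Integrating Eq. (22) and using Corollary 2 gives $p\sim Ku/(2K-3)$, which has the required form. ∎

### B. Peak Acceleration

**Theorem 4.** *Fix $\nu<1$, $S>0$, and a nonzero initial state, assumed regular if $0<\nu<1/2$. As $\delta\to0$, the solution of problem (7) converges in $L^2$ to the exact-pointing optimum, and*

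$$
\frac{\ln\Pi(\delta)}{\ln(1/\delta)}\to\kappa(\nu).
$$

*More precisely, for all sufficiently small $\delta$,*

$$
C^{-1}\delta^{-\kappa(\nu)}\le\Pi(\delta)\le C\delta^{-\kappa(\nu)}\qquad\text{if }\nu\notin\{0,\tfrac13,\tfrac12\},
$$

$$
\frac{C^{-1}}{\delta\ln^2(1/\delta)}\le\Pi(\delta)\le\frac{C\sqrt{\ln(1/\delta)}}{\delta}\qquad\text{if }\nu=\tfrac13 .
$$

*Proof.* Let $\Delta$ denote the difference between an optimal quantity and its starred counterpart. Put

$$
E^2=\|\Delta u\|^2+\|\Delta q\|^2,\qquad \varepsilon=\delta^{1/(1-k)}.
$$

Since $\eta^*\equiv0$, Eq. (6) gives $\|\eta'\|\le CE$.

*Step 1: distance from the exact-pointing optimum.* We claim that

$$
E\le C\varepsilon^{1/2-k}.\tag{25}
$$

Let $K\ne3/2$. The cost of $(u,q)$ is at most that of $(u^*,q^*)$. Expanding the squares and using Eq. (20) for $g^*$ gives $E^2\le2\int_0^Sg^*\eta'\,ds$. Apply the Cauchy–Schwarz inequality on $(0,\varepsilon)$, and integrate by parts on $(\varepsilon,S)$. By Eq. (24) and $|\eta|\le\delta$,

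$$
E^2\le C\varepsilon^{1/2-k}E+C\delta\varepsilon^{-k}.
$$

Since $\delta\varepsilon^{-k}=\varepsilon^{1-2k}$, Eq. (25) follows, and $E\to0$.

For $K=3/2$, Eq. (25) only says that $E$ is bounded, which follows from the cost comparison. Any weak limit point of $(u,q)$ as $\delta\to0$ is feasible for $\delta=0$ and costs no more than $(u^*,q^*)$. By Theorem 1, it equals $(u^*,q^*)$. The norms then converge too, so again $E\to0$.

*Step 2: a pointwise bound on $\Delta p$.* We claim that

$$
|\Delta p(s)|\le CEs^{-1/2},\tag{26}
$$

with an additional factor $\sqrt{\ln(2S/s)}$ when $K=3/2$. By Eq. (22), $(s^{K-1}\Delta p)'=Ks^{K-2}\Delta u$.

If $K>3/2$, then $s^{K-1}\Delta p\to0$ as $s\to0$. Integrating from $0$ and applying the Cauchy–Schwarz inequality proves the claim.

If $K\le3/2$, fix a smooth $\varphi\ge0$ supported in $(S/2,S)$ with integral 1. Since $\Delta g=\Delta q'$,

$$
\int\varphi\,\Delta p\,ds=\int(\varphi\,\Delta u-\varphi'\Delta q)\,ds=O(E).
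$$

Thus $|\Delta p|\le CE$ at some point of $[S/2,S]$. Integrating from that point and applying the Cauchy–Schwarz inequality proves the claim.

*Step 3: upper bound.* Let $B=\varepsilon^{-k}$, multiplied by $\sqrt{\ln(1/\delta)}$ when $K=3/2$. Let $h=h_0\varepsilon$. On an interval of length $2h$, Eq. (25) shows that $\eta$ changes by at most

$$
\sqrt{2h}\,\|\eta'\|\le C\sqrt{h_0}\,\delta .
$$

Fix $h_0>0$ so that this is less than $\delta$. The target then cannot touch both edges of the FOV within such an interval, so $\mu$ has one sign there. By Eq. (23):

- $g$ is monotone on every interval of length $2h$;
- $|g|$ is nondecreasing on $[0,2h]$;
- $g$ is constant on $[S-h,S]$, because $\eta(S)=0$.

By Eqs. (24) and (25), the mean of $|u|$ over any interval of length $h$ is at most $Ch^{-k}+E/\sqrt h\le CB$. By Eqs. (24)–(26), $|p|\le CB$ on $[h,S]$. Hence the mean of $|g|=|p-u|$ over any subinterval of $[h,S]$ of length $h$ is at most $CB$.

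For $s\in[2h,S-h]$, monotonicity places $g(s)$ between its means over $[s-h,s]$ and $[s,s+h]$. With the last two properties above, this gives $|g|\le CB$ on all of $[0,S]$. For $s<h$, Eq. (21) yields

$$
|p(s)|=\left|\frac sh\,p(h)+Ks\int_s^h\frac g{\sigma^2}\,d\sigma\right|\le CB.
$$

Therefore $\Pi\le CB$. This proves all the upper bounds, since $k$ is arbitrarily small when $K\in\{1,2\}$.

*Step 4: lower bound for $K\ne3/2$.* A nonzero initial state implies $u^*\not\equiv0$. Step 1 then gives $\Pi\ge\|u\|/\sqrt S\ge C^{-1}$ for every $K$. This settles $K\le1$ and $K\ge2$.

Let $1<K<2$. Since $p$ is bounded, integrating Eq. (22) from $0$ gives $|p|\le K\Pi/(K-1)$. For fixed $\Lambda$ and sufficiently small $\delta$, Lemma 3 and Eqs. (25) and (26) give

$$
|p(\Lambda\varepsilon)|\ge\left(\tfrac12|A_0|\Lambda^{-k}-C\Lambda^{-1/2}\right)\varepsilon^{-k},
$$

where $C$ is independent of $\Lambda$. Because $k<1/2$, the bracket is positive for large $\Lambda$. Hence $\Pi\ge C^{-1}\varepsilon^{-k}=C^{-1}\delta^{-\kappa}$.

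*Step 5: lower bound for $K=3/2$.* Here $\sqrt s\,\Delta p\to-A_0$ as $s\to0$, and $\Delta p(S)=O(E)$. By Eq. (22),

$$
\frac32\int_0^Ss^{-1/2}\Delta u\,ds\to A_0\qquad(\delta\to0).
$$

Put $X=\sqrt s\,\Delta x$. Then $X(0)=X(S)=0$, and Eq. (6) gives

$$
X'=s^{-1/2}\Delta u-\frac{3X}{2s}=s^{-1/2}(\eta'-\Delta y).
$$

The first equality shows that $\frac94\int_0^S(X/s)\,ds\to A_0$.

Since $u^*$ is bounded and $\Pi\ge C^{-1}$, we have $|X(s)|\le C\Pi\sqrt s$. Let $s_1=\delta/\Pi$. Integrate the second equality from $s_1$, treating the term in $\eta'$ by parts and using $|\Delta y|\le CE$. For $s\ge s_1$,

$$
|X(s)|\le|X(s_1)|+\frac{2\delta}{\sqrt{s_1}}+CE\sqrt s\le C\sqrt{\Pi\delta}+CE\sqrt s .
$$

The two bounds on $X$ imply

$$
|A_0|-o(1)\le C\sqrt{\Pi\delta}\,\big(1+\ln(S\Pi/\delta)\big).
$$

By Step 3, the last factor is $O(\ln(1/\delta))$. This gives the stated lower bound. ∎

Table 1 collects the results for initial states off the exceptional lines of Corollary 2.

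**Table 1. Behavior of the optimal acceleration**

| Speed ratio | Exact pointing, $t_{go}\to0$ | Terminal gain for exact pointing | Peak exponent $\kappa$ |
|---|---|---|---|
| $\nu\le0$ | bounded | $2$ | $0$ |
| $0<\nu\le1/3$ | bounded | $2$ | $\nu/(1-2\nu)$ |
| $1/3<\nu<1/2$ | grows like $t_{go}^{K-2}$ | $K$ | $(1-2\nu)/\nu$ |
| $\nu=1/2$ | grows like $\ln(1/t_{go})$ | $2$ | $0$ |
| $1/2<\nu<1$ | bounded | $2$ | $0$ |

**Remark 3.** For $0<\nu\le1/3$, the exact-pointing acceleration is bounded, yet $\Pi(\delta)\to\infty$ from every regular state. Slightly relaxing the pointing requirement thus raises the optimal peak by an arbitrarily large factor. In this range, Eq. (19) is feasible for every $\delta$ and avoids the spike, and its excess cost tends to zero with $\delta$.

**Remark 4.** The spike comes from the quadratic cost and is not needed for tracking. From any initial state, the affine function $x=x_0+(x_0+\xi_0)(s-S)/S$ gives exact pointing and interception with bounded acceleration and constant torque.

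## V. Conclusion

We studied minimum-effort interception by a pursuer-turret assembly that must keep its target in view, using linearized kinematics, ideal actuators, and a known constant maneuver. For exact pointing, the optimal feedback law and its cost are explicit at every speed ratio $\nu<1$. For a narrow FOV and generic initial states, the peak optimal acceleration has the growth exponent in Eq. (1). This exponent is positive exactly for $0<\nu<1/2$ and is largest at $\nu=1/3$.

The narrow-FOV result is asymptotic. We have not evaluated its constants, determined the exact order at $\nu=0,1/3,1/2$, or obtained a feedback law that is optimal for a given $\delta>0$. The effects of actuator lag, hard bounds, and the non-linear kinematics on the spike remain to be studied.

## References

[1] Bryson, A. E., Jr., "Linear Feedback Solutions for Minimum Effort Interception, Rendezvous, and Soft Landing," *AIAA Journal*, Vol. 3, No. 8, 1965, pp. 1542–1544.

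[2] Nesline, F. W., and Zarchan, P., "A New Look at Classical vs Modern Homing Missile Guidance," *Journal of Guidance and Control*, Vol. 4, No. 1, 1981, pp. 78–85.

[3] Shaferman, V., and Shima, T., "Linear Quadratic Guidance Laws for Imposing a Terminal Intercept Angle," *Journal of Guidance, Control, and Dynamics*, Vol. 31, No. 5, 2008, pp. 1400–1412.

[4] Weiss, M., and Shima, T., "Minimum Effort Pursuit/Evasion Guidance with Specified Miss Distance," *Journal of Guidance, Control, and Dynamics*, Vol. 39, No. 5, 2016, pp. 1069–1079.

[5] Azaryahu, Y., and Shaferman, V., "Optimal Guidance with Terminal Intercept-Angle Constraints and Acceleration Bounds," arXiv:2609.28381, 2026.

[6] Jha, B., Bopardikar, S. D., Von Moll, A., and Casbeer, D., "Linear Quadratic Guidance Law for Joint Motion Planning of a Pursuer-Turret Assembly," arXiv:2403.14997, 2024.

[7] Park, B.-G., Kim, T.-H., and Tahk, M.-J., "Optimal Impact Angle Control Guidance Law Considering the Seeker's Field-of-View Limits," *Proceedings of the Institution of Mechanical Engineers, Part G*, Vol. 227, No. 8, 2013, pp. 1347–1364.

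[8] He, S., Lee, C.-H., Shin, H.-S., and Tsourdos, A., "Optimal Trajectory Shaping Guidance Law with Seeker's Field-of-View Constraint," Springer Aerospace Technology series, Springer, 2020, pp. 41–62.

[9] Jang, M., Kim, M., and Park, S., "Nonlinear Model Predictive Control for Guidance Law with Target Input Estimation," arXiv:2608.26551, 2026.

[10] Weiss, M., and Shima, T., "Optimal Linear-Quadratic Missile Guidance Laws with Penalty on Command Variability," *Journal of Guidance, Control, and Dynamics*, Vol. 38, No. 2, 2015, pp. 226–237.

[11] Bar-Yosef, D., "Optimal Linear-Quadratic Missile Guidance Laws Using Minimum-Variability Method," Research Project, Faculty of Aerospace Engineering, Technion, 2026.

[12] Shneydor, N. A., *Missile Guidance and Pursuit: Kinematics, Dynamics and Control*, Horwood, 1998, Chap. 3.

[13] Luenberger, D. G., *Optimization by Vector Space Methods*, Wiley, 1969.
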